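# Four resistors do not suffice for RLC networks with three energy storage elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin showed that a series-parallel network with two energy storage elements never needs more than three resistors, and Reichert proved the same for arbitrary resistor-inductor-capacitor (RLC) networks. Hughes extended Lin's theorem to three storage elements and four resistors. In this paper, we show that Reichert's theorem has no such extension. We give an explicit bicubic impedance, realized by one inductor, two capacitors and five resistors, that has no RLC realization with at most three storage elements and at most four resistors. The same is true throughout an open set of bicubic impedances, almost all of which need eight elements however many storage elements are allowed. We deduce that $m+n$ storage elements and $m+n+1$ resistors suffice for the impedances of all RLC networks with $m$ capacitors and $n$ inductors if and only if $mn\le 1$.

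## I. Introduction

In this paper, we determine exactly when one resistor more than the number of energy storage elements is enough in transformerless synthesis. An impedance of McMillan degree $M$ has $2M+1$ free parameters, so a realization with $M$ storage elements needs $M+1$ resistors in general. The question is whether it ever needs more. By the force-current analogy [1], this is also a question about the number of dampers in a mechanical network of springs, dampers and inerters.

If all storage elements are of one type, the Cauer forms show that $M+1$ resistors suffice. For $M=2$, Lin [2] proved the same within the class of series-parallel networks. Reichert [3] obtained the corresponding result for all RLC networks, and a reworked proof was given by Jiang and Smith [4]. Hughes [5] then settled the series-parallel case with $M=3$: the impedance of any series-parallel network with at most three storage elements is realized by such a network with at most four resistors. His proof varies the element values at constant impedance until a resistor becomes an open or short circuit. Later studies of third-order functions concern networks with at most five or six elements [6], [7]. To our knowledge, it has not been decided whether Hughes's theorem, like Lin's, holds without the series-parallel restriction.

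We show that it does not. Our example is the impedance

$$Z_*(s)=\frac{6\,(36s^3+72s^2+34s+15)}{324s^3+672s^2+400s+195}. \tag{1}$$

Any realization of $Z_*$ with three storage elements is an RC two-port terminated in an inductor. The voltage gains of this two-port cannot exceed one. We have chosen $Z_*$ so that this bound, applied in one direction at $s=0$ and in the other at $s=\infty$, determines the two-port completely. That two-port cannot be built from two capacitors and four resistors.

The gain bound is classical [8], as is the comparison of reciprocal realizations by congruence [9]. Constraints on resistive multiports that survive a rescaling of the ports were used for restricted-complexity synthesis by Chen and Smith [10]. Our network is obtained by adding one node to a five-element bridge of the kind studied in [11], [12].

Section II formulates the problem, and Section III collects the tools. The main results, Theorems 8–10, are stated in Section IV and proved in Section V. Section VI interprets them for mechanical networks.

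Our notation is as follows. *Degree* means McMillan degree, $e_1$ is the first standard basis vector, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. A bicubic function with no pole at infinity is identified with a point of $\mathbb R^7$ by making its denominator monic. The terms *open* and *almost all* refer to these coordinates.

## II. RLC networks: resistor counts and minimality

An *RLC network* is a finite connected graph with two distinct terminals, whose edges are resistors, inductors and capacitors with finite positive values. Transformers and mutual inductances are excluded.

**Definition 1.** Let $\mathcal R_{m,n}$ be the set of impedances of RLC networks with at most $m$ capacitors and at most $n$ inductors, and let $\mathcal R_M=\bigcup_{m+n=M}\mathcal R_{m,n}$. Let $\rho(m,n)$ be the least $r$ such that every $Z\in\mathcal R_{m,n}$ has an RLC realization with at most $m+n$ storage elements and at most $r$ resistors. Let $\rho(M)=\max_{m+n=M}\rho(m,n)$.

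These numbers are finite, since internal nodes that meet only resistors can be removed by star-mesh transformations.

**Problem 2.** For which $m$ and $n$ is $\rho(m,n)=m+n+1$?

The problem can be related to the terminology of [5], [13]. A network class is *generic* if each of its networks has fewer elements than the dimension of the set of numerator and denominator coefficients that the class realizes. A *minimal generating set* for $\mathcal R_{m,n}$ or $\mathcal R_M$ is a union of generic classes, with at most $M=m+n$ storage elements each, that realizes the whole set. The dimension in question is at most $2M+2$. Hence no minimal generating set exists if some impedance in the set has degree $M$ and needs $M+2$ resistors whenever it is realized with $M$ storage elements.

The Cauer forms and Reichert's theorem [3], [4] give the following.

**Lemma 3.** *If $mn\le1$, then $\rho(m,n)\le m+n+1$.*

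## III. Algebraic and topological criteria

The degree of an impedance is at most the number of storage elements in any realization. Moreover, the numbers of capacitors and inductors are bounded below by two quantities that depend only on the impedance and whose sum is its degree [14], [15]. We use this in the following form.

**Lemma 4.** *If $Z\in\mathcal R_{m,n}$ has degree $m+n$, then every RLC realization of $Z$ has at least $m$ capacitors and at least $n$ inductors.*

We call $1/R$, $1/L$ or $C$ the *weight* of an element.

**Lemma 5.** *Consider a sequence of RLC networks of one fixed structure, in which each weight converges in $[0,\infty]$. Suppose that the impedances satisfy $Z_k(s)\to Z(s)\in(0,\infty)$ for every $s>0$. Contract the elements whose weights tend to $\infty$, delete those whose weights tend to $0$, and give the others their limiting weights. Then the component containing the terminals realizes $Z$.*

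*Proof.* Fix $s>0$, so that each element acts as a resistor. Let $\hat Z\in[0,\infty]$ be the effective resistance of the reduced network.

If $\hat Z<\infty$, its unit current flow extends to the original graph with no current in the deleted edges. Thomson's principle gives $\limsup Z_k(s)\le\hat Z$.

If $\hat Z>0$, its potential under unit voltage extends to the original graph with no drop across the contracted edges. Dirichlet's principle gives $\limsup 1/Z_k(s)\le1/\hat Z$. Hence $\hat Z=Z(s)$. ∎

Let $G$ be the graph of a network $N$ together with a source edge $\sigma$ joining the terminals. Kirchhoff's tree formula [16] states that $Z=\Delta_\sigma/\Delta_\emptyset$. Here $\Delta_\sigma$ (resp., $\Delta_\emptyset$) is the sum, over the spanning trees that contain (resp., avoid) $\sigma$, of the product of the element admittances in the tree. Elements outside the block of $G$ containing $\sigma$ do not affect $Z$.

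For a set $F$ of edges, define

$$\lambda(F)=\max_T|T\cap F|-\min_T|T\cap F|,$$

where $T$ ranges over the spanning trees of $G$. Then $\lambda(F)\le|F|$. Also, $\lambda$ does not increase on passing to a minor of $G$, because the spanning trees of a minor all extend to spanning trees of $G$ by one fixed set of edges. We write $\mathcal C$ and $\mathcal L$ for the sets of capacitors and inductors, and put $\delta(N)=\lambda(\mathcal C)+\lambda(\mathcal L)$.

**Lemma 6.** *Suppose that $G$ is a single block.*

1. *If $F$ is a non-empty proper set of edges, then $\lambda(F)\ge1$.*
2. *If $F$ is $\mathcal C$ or $\mathcal L$ and $\lambda(F)=1$, then $F$ can be replaced by one element of the same type without changing the impedance. The new graph is a minor of $G$.*
3. *If the weights are algebraically independent over $\mathbb Q$, then the impedance has degree $\delta(N)$.*

*Proof.* Form a bipartite multigraph $\Gamma$ whose vertices are the components of $F$ and of its complement $F^c$, with one edge for each node that $F$ and $F^c$ share. Let $\operatorname{rk}$ denote the size of a maximal forest. Counting nodes gives

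$$\lambda(F)=\operatorname{rk}F+\operatorname{rk}F^c-\operatorname{rk}G=|E(\Gamma)|-|V(\Gamma)|+1.$$

Since $G$ is a block, $\Gamma$ is connected and each of its vertices meets at least two edges. So $\lambda(F)\ge1$, with equality only if $\Gamma$ is a cycle.

In that case each component of $F$ is a two-terminal subnetwork. If its elements are of one type, it is equivalent to a single element. The resulting elements all carry the same current and can be merged. This proves 1 and 2.

For 3, first regard the admittances as indeterminates, and give $\sigma$ a further indeterminate $y_\sigma$. The polynomial $y_\sigma\Delta_\sigma+\Delta_\emptyset$ is homogeneous and is affine in each variable. The variables of any non-trivial factor would therefore form a set $F$ with $\lambda(F)=0$, contrary to 1. So $\Delta_\sigma$ and $\Delta_\emptyset$ are coprime.

Multiplying the capacitor variables by $s$ and the inductor variables by $1/s$ is an automorphism of the polynomial ring over $\mathbb Q[s,1/s]$. By Gauss's lemma, $\Delta_\sigma$ and $\Delta_\emptyset$ remain coprime as Laurent polynomials in $s$ when the weights are algebraically independent. The degree of $Z$ is then the difference between the largest and smallest values of $|T\cap\mathcal C|-|T\cap\mathcal L|$.

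A tree built greedily, with capacitors first and inductors last, maximizes $|T\cap\mathcal C|$ and minimizes $|T\cap\mathcal L|$. The reverse order does the opposite. The difference is therefore $\delta(N)$. ∎

Now consider a connected RC two-port, and let $G$ include an edge for each port. Its impedance matrix $z$ satisfies [16]

$$z_{11}=\frac{\Delta_1}{\Delta_\emptyset},\qquad z_{22}=\frac{\Delta_2}{\Delta_\emptyset},\qquad \det z=\frac{\Delta_{12}}{\Delta_\emptyset}, \tag{2}$$

where each sum is over the spanning trees containing exactly the indicated port edges. We write $y=z^{-1}$ when the inverse exists.

**Lemma 7.** *For a connected RC two-port, the following hold.*

1. *$z(s)=D+\sum_{k=1}^{\nu}r_kr_k^T/(s+\sigma_k)$, where $D$ is symmetric, $r_k\in\mathbb R^2$, $\sigma_k\ge0$ and $\nu\le\lambda(\mathcal C)$.*
2. *For $s>0$, $|z_{12}(s)|\le z_{22}(s)$. If $z(s)$ is non-singular, then also $|y_{12}(s)|\le y_{22}(s)$.*

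*Proof.* The expansion in 1 is classical, with $\nu$ equal to the sum of the ranks of the residues [17]. After cancelling a common power of $s$, the four polynomials in (2) have degree at most $\lambda(\mathcal C)$. A residue of rank one gives a pole of $z_{11}$ or $z_{22}$, and a residue of rank two gives a double pole of $\det z$. Hence $\nu\le\lambda(\mathcal C)$.

For 2, drive one port and leave the other open. By the maximum principle, no voltage exceeds the driving voltage in magnitude. So $|z_{12}|\le\min(z_{11},z_{22})$, which gives both inequalities. ∎

## IV. Lower bounds for $\mathcal R_3$ and $\mathcal R_{m,n}$

Let $N_*$ be the network in Table I. Together with its source edge, it is the complete graph on five nodes with the edge 3–4 removed.

**Table I.** The network $N_*$, with terminals 1 and 0.

| Nodes | 2–0 | 3–2 | 4–2 | 1–2 | 1–3 | 1–4 | 3–0 | 4–0 |
|---|---|---|---|---|---|---|---|---|
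| Element | $L=1$ | $C=\frac43$ | $C=\frac95$ | $R=1$ | $R=1$ | $R=1$ | $R=1$ | $R=\frac12$ |

**Theorem 8.** *The impedance of $N_*$ is the bicubic function $Z_*$ in (1). Every RLC realization of $Z_*$ with at most three storage elements contains at least five resistors.*

The next theorem shows that the example is not isolated.

**Theorem 9.** *There is a non-empty open set $\mathcal U$ of bicubic functions with the following properties.*

1. *Every $Z\in\mathcal U$ is realized by a network with the structure of $N_*$.*
2. *No $Z\in\mathcal U$ has an RLC realization with at most three storage elements and at most four resistors.*
3. *For almost all $Z\in\mathcal U$, every RLC realization of $Z$ has at least eight elements.*

Almost all networks in a generic class are minimal [13]. The structure of $N_*$ is not generic, yet it provides minimal realizations for a set of bicubic impedances of positive measure.

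Our last theorem solves Problem 2.

**Theorem 10.** *We have $\rho(m,n)=m+n+1$ if $mn\le1$, and $\rho(m,n)\ge m+n+2$ otherwise. Also,*

$$\rho(M)\ge M+1+\left\lfloor\frac{M+1}{4}\right\rfloor.$$

*There is no minimal generating set for $\mathcal R_{m,n}$ when $mn\ge2$, or for $\mathcal R_M$ when $M\ge3$.*

## V. Lower bounds for $\mathcal R_3$ and $\mathcal R_{m,n}$: proofs

We prove Theorem 8 by way of three lemmas. Theorems 9 and 10 are then obtained by limiting arguments.

Replace the inductor of $N_*$ by a second port. Let $V_1,V_2$ be the potentials of nodes 1 and 2 relative to node 0, and let $I_1,I_2$ be the port currents entering there. Let $w_1,w_2$ and $j_1,j_2$ be the capacitor voltages and currents, directed from nodes 3 and 4 to node 2. Kirchhoff's laws give $(V_1,V_2,j_1,j_2)^T=\Pi_*(I_1,I_2,w_1,w_2)^T$, where

$$\Pi_*=\frac13\begin{bmatrix}2&1&0&-1\\1&1&-1&-2\\0&-1&-4&3\\-1&-2&3&-4\end{bmatrix},\qquad 
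\Pi_*^{-1}=\frac16\begin{bmatrix}13&-6&3&2\\-6&6&-6&-6\\3&-6&-3&0\\2&-6&0&-2\end{bmatrix}. \tag{3}$$

Write $\Pi_*=\begin{bmatrix}d_*&h_*^T\\h_*&H_*\end{bmatrix}$ with $d_*$ a scalar, and put $E_*=\operatorname{diag}(1,-\frac43,-\frac95)$. The impedance of $N_*$ is

$$d_*-h_*^T(H_*+sE_*)^{-1}h_*, \tag{4}$$

which evaluates to (1). Euclid's algorithm shows that the numerator and denominator in (1) are coprime. Up to constants, the successive remainders are $12s^2+47s+30$, $857s+750$ and $1$. Thus $Z_*$ is bicubic.

With $u=V_1-V_2$ and $v=V_2$, the admittance matrix $y_*$ of the two-port is given by

$$V^Ty_*(s)V=u^2+\tfrac76(u+v)^2+\frac{s\,(v-u)^2}{2s+3}+\frac{s\,(2v-u)^2}{3s+5}. \tag{5}$$

The capacitances in $N_*$ were chosen to make the two sides of the following inequality agree to first order at the origin.

**Lemma 11.** *For real $a$ and $b$, put*

$$\begin{aligned}P&=1+8a+18b-8a^2-27b^2,&\eta&=12a^2+45b^2,\\ Q&=1-6a-20b-36a^2+90ab-100b^2,&\Lambda&=(1-5b)(1+2a+3b).\end{aligned}$$

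*If $P\ge0$, $Q\ge0$, $\eta<1$ and $(a,b)\ne(0,0)$, then $PQ<(1-\eta)\Lambda$.*

*Proof.* Put

$$g=1+8a+18b,\qquad K=3(2a+5b)(8a+23b),\qquad J=36a^2-90ab+100b^2.$$

Then $g\ge P\ge0$ and $J\ge0$, and expansion gives

$$\Lambda-gQ=K+gJ. \tag{6}$$

Suppose first that $g\ge\frac12$. By the Cauchy–Schwarz inequality, $(a-b)^2\le(\frac1{12}+\frac1{45})\eta<\frac19$. The two factors of $\Lambda$ have mean $1+a-b$, so $\Lambda\le(1+a-b)^2<2$. From $PQ\le gQ$ and (6),

$$(1-\eta)\Lambda-PQ\ge K+\tfrac12J-2\eta=42a^2+213ab+305b^2.$$

This is positive because $213^2<4\cdot42\cdot305$.

Suppose next that $g<\frac12$. Then $g\eta\le8a^2+27b^2$, so $P\le g(1-\eta)$. By (6),

$$(1-\eta)\Lambda-PQ\ge(1-\eta)K.$$

We have $4a+9b<-\frac14$. If $b\ge\frac1{10}$, then $a<-\frac14$ and $\eta>\frac34+\frac9{20}>1$. Hence $b<\frac1{10}$. It follows that both $4a+10b=(4a+9b)+b$ and $8a+23b=2(4a+9b)+5b$ are negative, so $K>0$. ∎

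**Lemma 12.** *Let $N$ be an RLC realization of $Z_*$ with exactly one inductor and with $\lambda(\mathcal C)\le2$. Replace the inductor by a second port. Then, for a suitable orientation of this port, the resulting two-port is connected and has admittance matrix $y_*$.*

*Proof.* If removing the inductor disconnected $N$, then the inductor would either carry no current or be in series with the source. The first possibility contradicts Lemma 4, and the second would give $Z_*$ a pole at infinity.

So Lemma 7 applies. We take $\nu=2$, adding zero terms if necessary. With $L$ the inductance, define

$$\Pi=\begin{bmatrix}D&r_1&r_2\\r_1^T&-\sigma_1&0\\r_2^T&0&-\sigma_2\end{bmatrix}=\begin{bmatrix}d&h^T\\h&H\end{bmatrix},\qquad E=\operatorname{diag}(L,-1,-1),$$

where $d$ is a scalar. Then $z(s)$ is the Schur complement of the trailing $2\times2$ block in $\Pi-s\operatorname{diag}(0,0,1,1)$, and

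$$Z_*=z_{11}-\frac{z_{12}^2}{z_{22}+sL}=d-h^T(H+sE)^{-1}h. \tag{7}$$

We first relate (7) to (4). Both are minimal state-space realizations, since $Z_*$ has degree three. Put $A=-E^{-1}H$ and $B=E^{-1}h$, and define $A_*$ and $B_*$ likewise. Then $d=d_*$, and there is an invertible matrix $T$ with

$$TA=A_*T,\qquad TB=B_*,\qquad h=T^Th_*.$$

The vectors $A^iB$ span $\mathbb R^3$, and $(A^iB)^TE(A^kB)=h^TA^{i+k}B$ takes the same value in both realizations. Hence

$$E=T^TE_*T,\qquad \Pi=\operatorname{diag}(1,T)^T\,\Pi_*\operatorname{diag}(1,T). \tag{8}$$

In particular, $\Pi$ is non-singular. So $y(s)$ exists for small $s>0$, and $y(0)$ is the leading $2\times2$ block of $\Pi^{-1}$. Also, $z(\infty)$ is the leading $2\times2$ block of $\Pi$.

Next, let $\xi=Te_1$. Since $\xi^TE_*\xi=L>0$, we can write $\xi=c\,(1,3a,5b)^T$ with $c\ne0$. In the notation of Lemma 11, $L=c^2(1-\eta)$, so $\eta<1$. By (8),

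$$T^{-T}e_1=\frac1LE_*\xi=\frac cL(1,-4a,-9b)^T.$$

Substitution in (3) and (8) now gives

$$\begin{aligned}z_{12}(\infty)&=\tfrac c3(1-5b),& z_{22}(\infty)&=\tfrac{c^2}3Q,\\ y_{12}(0)&=-\tfrac cL(1+2a+3b),& y_{22}(0)&=\tfrac{c^2}{L^2}P.\end{aligned}$$

Letting $s\to\infty$ in the first inequality of Lemma 7(2), and $s\to0$ in the second, we obtain

$$|1-5b|\le|c|\,Q,\qquad |c|\,(1-\eta)\,|1+2a+3b|\le P. \tag{9}$$

Thus $P,Q\ge0$ and $(1-\eta)\Lambda\le PQ$. Lemma 11 forces $a=b=0$, and then (9) gives $|c|=1$.

Consequently $Te_1=\pm e_1$. Since $E$ and $E_*$ are diagonal, (8) implies that $T=\operatorname{diag}(\pm1,T_0)$ for some $2\times2$ matrix $T_0$. The congruence by $T_0$ leaves the Schur complement unchanged. Hence $y=y_*$, up to the sign of the off-diagonal entries. ∎

**Lemma 13.** *A connected RC two-port with admittance matrix $y_*$ has at least four resistors. If it has exactly two capacitors, then it has at least five resistors.*

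*Proof.* By (2) and (5),

$$\frac{\Delta_\emptyset}{\Delta_{12}}=\det y_*=\frac{108s^2+188s+35}{2(2s+3)(3s+5)},$$

and this fraction is in lowest terms. So $\Delta_\emptyset$ and $\Delta_{12}$ have the same lowest exponent $k$ and the same highest exponent $k'$, with $k'\ge k+2$.

Let spanning trees have $t$ edges. Some tree contains both ports and $k'$ capacitors, so $t\ge k+4$. Another contains no port and $k$ capacitors, and hence $t-k\ge4$ resistors. This proves the first claim.

Suppose now that there are exactly two capacitors and four resistors. Then $k=0$, $k'=2$ and $t=4$. So the ports and capacitors form one spanning tree, and the resistors form another. Let the conductances be $G_1,\dots,G_4$.

From the first tree, the vector of resistor voltages is

$$uX+vY+w_1W^{(1)}+w_2W^{(2)},$$

where $X$, $Y-X$, $W^{(1)}$ and $W^{(2)}$ have entries in $\{0,\pm1\}$. From the second tree, the vector of resistor currents when the capacitors are open is

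$$(I_1+I_2)\beta-I_2\alpha,$$

where $\beta$ and $\beta-\alpha$ have entries in $\{0,\pm1\}$. Evaluating $y_*(\infty)$ and $y_*(0)^{-1}$ from (5) gives

$$\sum_iG_i(uX_i+vY_i)^2=3u^2+3v^2,\qquad \sum_i\frac{\big((I_1+I_2)\beta_i-I_2\alpha_i\big)^2}{G_i}=I_2^2+\tfrac67(I_1+I_2)^2. \tag{10}$$

Each product $X_iY_i=X_i^2+X_i(Y_i-X_i)$ is non-negative, and (10) shows that $\sum_iG_iX_iY_i=0$. So $X$ and $Y$ have disjoint supports. Similarly, $\alpha$ and $\beta$ have disjoint supports. It follows that all four vectors have entries in $\{0,\pm1\}$.

By Tellegen's theorem, the inner product of the above voltage and current vectors is identically $V_1I_1+V_2I_2$. Therefore

$$\langle X,\alpha\rangle=\langle X,\beta\rangle=\langle Y,\beta\rangle=1,\qquad\langle Y,\alpha\rangle=0,\qquad \langle W^{(l)},\alpha\rangle=\langle W^{(l)},\beta\rangle=0. \tag{11}$$

The common supports of the pairs $(X,\alpha)$, $(X,\beta)$, $(Y,\beta)$ and $(Y,\alpha)$ are disjoint. By (11), the first three have odd size and the last has even size. There are only four resistors, so the sizes are $1,1,1,0$. After numbering and orienting the resistors suitably,

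$$X=(1,1,0,X_4),\quad Y=(0,0,1,Y_4),\quad\alpha=(1,0,0,\alpha_4),\quad\beta=(0,1,1,\beta_4),$$

where at most one of $X_4,Y_4,\alpha_4,\beta_4$ is non-zero, and that one equals $1$. Then (10) becomes

$$G_1+G_2+X_4G_4=3,\quad G_3+Y_4G_4=3,\quad\frac1{G_1}+\frac{\alpha_4}{G_4}=1,\quad\frac1{G_2}+\frac1{G_3}+\frac{\beta_4}{G_4}=\frac67.$$

If all four entries vanish, these equations give $\frac56=\frac67$. In each of the other four cases they determine the conductances, as listed in Table II.

It remains to compare the terms of order $1/s$ at infinity. For $s>0$, $V^Ty(s)V$ is the minimum over $w_1,w_2$ of

$$\sum_iG_i\big(uX+vY+w_1W^{(1)}+w_2W^{(2)}\big)_i^2+s\,(C_1w_1^2+C_2w_2^2),$$

where $C_1,C_2$ are the capacitances. Define a $2\times2$ matrix $S$ by

$$\sum_iG_iW_i^{(l)}(uX_i+vY_i)=S_{l1}(v-u)+S_{l2}(2v-u),\qquad l=1,2.$$

The coefficient of $1/s$ in the minimum is

$$-\sum_{l}\frac{\big(S_{l1}(v-u)+S_{l2}(2v-u)\big)^2}{C_l}.$$

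In (5) this coefficient is $-\frac34(v-u)^2-\frac59(2v-u)^2$. Hence $S^T\operatorname{diag}(C_1,C_2)^{-1}S=\operatorname{diag}(\frac34,\frac59)$. On inverting, we find that $S\operatorname{diag}(\frac43,\frac95)S^T$ is diagonal, that is,

$$20\,S_{11}S_{21}+27\,S_{12}S_{22}=0. \tag{12}$$

On the other hand, (11) shows that each $W^{(l)}$ has the form

$$(-\alpha_4q,\;p,\;-p-\beta_4q,\;q),\qquad p,q\in\{0,\pm1\}.$$

It is non-zero because the resistor voltages determine all voltages. Up to sign, $(p,q)$ is therefore one of $(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$. Table II lists the corresponding rows of $S$.

**Table II.** The four-resistor candidates. The last column takes $(p,q)$ in the order just given.

| Case | $G_1,G_2,G_3,G_4$ | $-(S_{l1},S_{l2})$ | $S_{l2}/S_{l1}$ |
|---|---|---|---|
| $X_4=1$ | $1,\frac{21}{11},3,\frac1{11}$ | $\frac1{11}(9p+2q,\;12p-q)$ | $\frac43,\,-\frac12,\,1,\,\frac{13}7$ |
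| $Y_4=1$ | $1,2,\frac{14}5,\frac15$ | $\frac15(6p+q,\;4p-q)$ | $\frac23,\,-1,\,\frac37,\,1$ |
| $\alpha_4=1$ | $\frac{12}{11},\frac{21}{11},3,12$ | $\frac3{11}(3p-8q,\;4p+4q)$ | $\frac43,\,-\frac12,\,-\frac85,\,0$ |
| $\beta_4=1$ | $1,2,3,42$ | $(p-3q,\;p+3q)$ | $1,\,-1,\,-2,\,-\frac12$ |

In every case $S_{l1}\ne0$, so (12) requires two entries of the last column to have product $-20/27$. This is impossible, since no entry has a denominator divisible by nine. ∎

*Proof of Theorem 8.* We have seen that $N_*$ realizes the bicubic function $Z_*$. By Lemma 4, any realization with at most three storage elements has exactly one inductor and two capacitors. Lemmas 12 and 13 then show that it has at least five resistors. ∎

For Theorem 9, we must also treat networks whose extra storage elements do not raise the degree, such as those containing a loop of capacitors.

**Lemma 14.** *If $N$ realizes $Z_*$ and $\delta(N)\le3$, then $N$ has at least eight elements.*

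*Proof.* We may assume that $G$ is a single block. Lemmas 4 and 6 give $\lambda(\mathcal L)\ge1$ and $\lambda(\mathcal C)\ge2$, so both are equalities. By Lemma 6(2), we can merge the inductors into one without increasing $\lambda(\mathcal C)$ or the number of elements.

By Lemmas 4, 12 and 13, the rest of the network has either two capacitors and at least five resistors, or at least three capacitors and at least four resistors. ∎

*Proof of Theorem 9.* There is an open neighbourhood $\mathcal O$ of $Z_*$ in which no function is realized by a network with at most seven elements and $\delta\le3$. Otherwise, there would be a sequence of such networks with impedances tending to $Z_*$. Along a subsequence the structure is fixed and the weights converge in $[0,\infty]$. Lemma 5 would then give a realization of $Z_*$ contradicting Lemma 14.

Since $\delta$ is at most the number of storage elements, property 2 holds throughout $\mathcal O$.

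Almost every $Z\in\mathcal O$ has seven coefficients that are algebraically independent over $\mathbb Q$. Suppose that such a $Z$ had a realization with at most seven elements. We may take its graph to be a single block. The coefficients of $Z$ lie in the field generated by the weights, so the weights are algebraically independent. Lemma 6(3) gives $\delta=3$, contrary to the choice of $\mathcal O$. Thus property 3 holds in $\mathcal O$.

It remains to show that the structure of $N_*$ realizes a non-empty open subset of $\mathcal O$. The derivative of $1/Z$ with respect to the admittance of an element is the square of that element's voltage, divided by $V_1^2$. We evaluate these derivatives at the point obtained from $N_*$ by setting the weights of edges 1–3 and 1–4 to zero.

Normalize $V_2=1$. Nodes 3 and 4 then have potentials

$$\phi_1=\frac{s}{s+3/4},\qquad\phi_2=\frac{s}{s+10/9},$$

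and $u=1/s+\phi_1+2\phi_2$. Up to non-zero constants and the common factor $V_1^{-2}$, the derivatives with respect to the weights of the edges other than 1–4 are

$$\frac1s,\quad\phi_1^2,\quad\phi_2^2,\quad\phi_1-\phi_1^2,\quad\phi_2-\phi_2^2,\quad u^2,\quad(u+1-\phi_1)^2.$$

The first five are linearly independent. At $s=0$, each of them has at most a simple pole and has no constant term in its Laurent expansion. By contrast, $u^2$ has a double pole, and

$$(u+1-\phi_1)^2-u^2=\frac2s-\frac53+O(s).$$

So all seven functions are linearly independent.

For suitable $s_1,\dots,s_7>0$, the Jacobian determinant of $(1/Z(s_i))_{i=1}^7$ with respect to these seven weights is therefore a non-zero rational function of the weights. In particular, it is non-zero at points arbitrarily close to the weights of $N_*$. At such points the map from weights to impedance coefficients is a submersion. Its image thus contains a non-empty open set $\mathcal U\subset\mathcal O$. ∎

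For Theorem 10, we call a triple $(m,n,r)$ *forced* if there is a $Z\in\mathcal R_{m,n}$ such that:

- $Z$ has degree $m+n$;
- $Z(0)$ and $Z(\infty)$ are finite and positive; and
- every RLC realization of $Z$ with $m+n$ storage elements has at least $r$ resistors.

The substitution $s\mapsto1/s$ shows that this notion is symmetric in $m$ and $n$.

**Lemma 15.** *If $(m_1,n_1,r_1)$ and $(m_2,n_2,r_2)$ are forced, then so are*

$$(m_1+m_2+1,\;n_1+n_2,\;r_1+r_2)\quad\text{and}\quad(m_1+m_2,\;n_1+n_2+1,\;r_1+r_2).$$

*Proof.* By symmetry, it suffices to treat the first triple. Let $Z_1$ and $Z_2$ be the given impedances, of degrees $M_1$ and $M_2$. For positive integers $k$, put

$$F_k(s)=\Big(\frac1{Z_1(s)}+\frac sk\Big)^{-1}+\frac1{k^2}Z_2\Big(\frac s{k^4}\Big).$$

Then $F_k\in\mathcal R_{m_1+m_2+1,\,n_1+n_2}$, and $F_k(0)$ and $F_k(\infty)$ are finite and positive. The first term has degree $M_1+1$ and poles of modulus $O(k)$. The poles of the second term have modulus proportional to $k^4$. So $F_k$ has degree $M=M_1+M_2+1$ for large $k$. Moreover, for every $s>0$,

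$$F_k(s)\to Z_1(s),\qquad kF_k(k^2s)\to\frac1s,\qquad k^2F_k(k^4s)\to Z_2(s). \tag{13}$$

Suppose that infinitely many $F_k$ had realizations with $M$ storage elements and fewer than $r_1+r_2$ resistors. The three functions on the left in (13) are realized by replacing the element values $R,L,C$ with $k^iR,\;k^{3i}L,\;k^iC$, for $i=0,1,2$ respectively.

Pass to a subsequence with a fixed structure, along which all these scaled values converge in $[0,\infty]$. Each element has a finite positive limit for at most one $i$. Lemma 5 therefore gives realizations of $Z_1$, $1/s$ and $Z_2$ on disjoint sets of elements.

These realizations contain at least $M_1$, $1$ and $M_2$ storage elements, and hence exactly these numbers. So they contain at least $r_1+r_2$ resistors in total, which is a contradiction. ∎

*Proof of Theorem 10.* A positive constant impedance shows that $(0,0,1)$ is forced. By Theorem 8, $(2,1,5)$ and $(1,2,5)$ are forced.

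Apply Lemma 15 repeatedly with $(0,0,1)$ as the second triple. This shows that $(m,n,m+n+1)$ is always forced, and that $(m,n,m+n+2)$ is forced whenever $mn\ge2$. Together with Lemma 3, this proves the first assertion. The statement about minimal generating sets follows as explained in Section II.

Finally, write $M+1=4i+j$ with $0\le j\le3$. Combining $i$ copies of $(2,1,5)$ and $j$ copies of $(0,0,1)$ gives a forced triple with $3i+(i+j-1)=M$ storage elements and $5i+j=M+1+i$ resistors. ∎

## VI. Passive mechanical networks

Under the force-current analogy, $N_*$ consists of one spring, two inerters and five dampers. By [5], a designer who is limited to series-parallel networks with three storage elements loses nothing by searching only over configurations with at most four dampers. Theorem 9 shows that this reduction fails once bridge connections are allowed. The search then misses an open set of impedances that three storage elements can realize.

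For $Z_*$, the fifth damper can be exchanged for a third inerter. In electrical terms, take the following network with terminals 1 and 0:

- a unit inductor 2–0;
- resistors 1–2, 1–3, 3–4 and 4–0, of resistances $1$, $\frac12$, $\frac1{42}$ and $\frac13$;
- capacitors from a new node 5 to nodes 2, 3 and 4, of capacitances $\frac{216}{67}$, $\frac{432}7$ and $\frac{648}{13}$.

Nodal analysis shows that its RC two-port has the admittance matrix (5). Thus $Z_*$ can be realized with three storage elements, and it can be realized with four dampers, but no network meets both limits at once.

## VII. Conclusions

We have shown that the series-parallel hypothesis in Hughes's theorem cannot be removed, so Reichert's bound already fails with three energy storage elements. The cases covered by Cauer and Reichert are the only ones in which $m+n+1$ resistors always suffice for RLC realizations of $\mathcal R_{m,n}$ with at most $m+n$ storage elements. We have not determined $\rho(m,n)$ in the remaining cases. In particular, we leave open whether $\rho(3)=5$.

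## References

[1] M. C. Smith, "Synthesis of mechanical networks: the inerter," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[2] P. M. Lin, "A theorem on equivalent one-port networks," *IEEE Trans. Circuit Theory*, vol. 12, 1965.

[3] M. Reichert, "Die kanonisch und übertragerfrei realisierbaren Zweipolfunktionen zweiten Grades," *Arch. Elek. Übertragung*, vol. 23, 1969.

[4] J. Z. Jiang and M. C. Smith, "On the theorem of Reichert," *Syst. Control Lett.*, vol. 61, 2012.

[5] T. H. Hughes, "Minimal series-parallel network realizations of bicubic impedances," arXiv:1804.01493.

[6] K. Wang and M. Z. Q. Chen, "Passive mechanical realizations of bicubic impedances with no more than five elements for inerter-based control design," arXiv:2108.10482.

[7] K. Wang, M. Z. Q. Chen and F. Liu, "Series-parallel mechanical circuit synthesis of a positive-real third-order admittance using at most six passive elements for inerter-based control," arXiv:2303.14196.

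[8] A. Fialkow and I. Gerst, "The transfer function of general two terminal-pair RC networks," *Quart. Appl. Math.*, vol. 10, 1952.

[9] D. C. Youla and P. Tissi, "N-port synthesis via reactance extraction, Part I," *IEEE Int. Conv. Rec.*, vol. 14, 1966.

[10] M. Z. Q. Chen and M. C. Smith, "Restricted complexity network realizations for passive mechanical control," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[11] R. M. Foster and E. L. Ladenheim, "A class of biquadratic impedances," *IEEE Trans. Circuit Theory*, vol. 10, 1963.

[12] J. Z. Jiang and M. C. Smith, "Regular positive-real functions and five-element network synthesis for electrical and mechanical networks," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[13] T. H. Hughes, A. Morelli and M. C. Smith, "On a concept of genericity for RLC networks," *Syst. Control Lett.*, vol. 134, 2019.

[14] T. H. Hughes and M. C. Smith, "Algebraic criteria for circuit realisations," in *Mathematical System Theory: Festschrift in Honor of Uwe Helmke on the Occasion of his Sixtieth Birthday*, K. Hüper and J. Trumpf, Eds.

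[15] T. H. Hughes, "On the internal signature and minimal electric network realizations of reciprocal behaviors," arXiv:1804.01489.

[16] S. Seshu and M. B. Reed, *Linear Graphs and Electrical Networks*. Addison-Wesley, 1961.

[17] R. W. Newcomb, *Linear Multiport Synthesis*. McGraw-Hill, 1966.
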